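# Smooth Activation Functions Make Near-Exact Robustness Certification Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast robustness certifiers such as CROWN can be arbitrarily loose on wide networks, while exact verifiers take exponential time in the worst case. We show that smooth activation functions allow a third option. Fix the depth, the radius of an $\ell_2$ ball, a tolerance $\Delta$, and a known bound on the Jacobians between layers on that ball. For every activation with a bounded Lipschitz derivative, we bracket the worst-case margin within $\Delta$ using a number of arithmetic operations that is **linear in the network size, at any width and input dimension**. The constant factor is exponential in a polynomial of the fixed parameters.

The dependence on the tolerance is $2^{\tilde O(\Delta^{-2})}$ with linear bounds. With quadratic bounds it is $2^{\tilde O(\Delta^{-1})}$, provided the second derivative is also Lipschitz, as for tanh, sigmoid and arctan. For ReLU, the same problem is NP-hard at a fixed tolerance with one hidden layer. Under the Exponential Time Hypothesis, the first exponent is optimal for ELU and the second for cubic splines. For tanh, the optimal exponent lies between $2/3$ and $1$.

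## 1 Introduction

To certify a classifier at an input $x_0$, one must bound its margin from below on a ball around $x_0$. Zhang, Weng, Chen, Hsieh and Daniel [1] introduced CROWN, which does this for general activation functions. It replaces each neuron by linear or quadratic bounds and substitutes them backwards to the input. They also asked how certification could guide the design of activation functions.

CROWN does not guarantee that its bound is close to the truth. On two-layer tanh networks of width $n$ whose weight matrices have norm at most one, its error on the unit ball can be of order $\sqrt n$ (Section 3.2). Branch and bound reduces the error, but the usual bounds on the number of branches are exponential in the input dimension or the number of neurons. Curved activations are commonly treated as the harder case, since they have no finite decomposition into linear pieces.

We prove that, once a tolerance is allowed, the curved activations are the tractable ones. The contributions are as follows.

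- **A dimension-free decomposition.** If the activation has a bounded Lipschitz derivative, we cover the ball by convex cells on which the network is affine up to $\Delta$. The number of cells depends only on the activation, $\Delta$, the depth, the Euclidean diameter of the ball, and the Jacobian norms attained on it.
- **A deterministic algorithm.** With these parameters fixed, we compute a lower bound on the margin and an input that attains it within $\Delta$. The time is linear in the network size for $\ell_2$ balls, given a bound on the weight norms. It is polynomial for $\ell_1$ and $\ell_\infty$ balls.
- **A ranking of activations.** On $\ell_2$ balls, ReLU admits no such algorithm unless P = NP. Under the Exponential Time Hypothesis (ETH), ELU requires a strictly larger exponent than tanh. The advantage of tanh comes from quadratic bounds.

These are complexity results. The constants are far too large for practical use, and we report no experiments.

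## 2 Background and Related Work

Exact verification of ReLU networks is NP-hard [2]. It remains hard when parameterized by the input dimension [3] and after random noise is added to the parameters [4]. For sigmoid and tanh, exact verification is tied to the decision problem for the real exponential field [5]. Convex relaxations are incomplete, whether they treat one neuron at a time [6] or several [7].

For smooth networks, Singla and Feizi [8] derive certificates from curvature bounds. Shi et al. [9] extend branch and bound to general nonlinearities, and Entesari and Fazlyab [10] develop Taylor bounds for complete verification. We know of no earlier guarantee of arbitrary accuracy for deep networks, under operator-norm assumptions, with an exponent independent of both width and input dimension. Table 1 compares the guarantees.

**Table 1.** Tanh networks of width $n$, with depth, weight norms, $\ell_2$ radius and $\Delta$ fixed.

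| Method | Error in the margin | Time |
|---|---|---|
| CROWN with any linear bounds [1] | can be $\Omega(\sqrt n)$ | polynomial |
| Product of weight norms | a constant that cannot be chosen | polynomial |
| Grid search over inputs | $\Delta$ | exponential in the dimension |
| This paper | $\Delta$ | linear |

Several of our ideas have precedents.

- Liu, Zhu and Belkin [11] show that smooth networks are nearly linear in their parameters when the backpropagated coefficients are all small. Our selection step uses the same effect, but must also handle large coefficients.
- Vardi, Shamir and Srebro [12] separate ReLU from certain analytic activations under spectral norm constraints, in terms of sample complexity.
- Wei and Ma [13] use Jacobians between layers in place of products of norms.
- Our covering argument is the perceptron mistake bound [14], used for enumeration in the spirit of Barman [15].
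- The rounding in Appendix C follows Nemirovski, Roos and Terlaky [16].
- The ReLU case of our lower bound is close to the known inapproximability of the $2\to1$ norm [17].

## 3 ANCHOR: A general framework for near-exact certification

**Overview of the results.** Section 3.1 gives piecewise linear output bounds and the resulting algorithm, which we call ANCHOR. Section 3.2 applies it to common activations. Section 3.3 lowers the exponent by using quadratic bounds. All proofs are in the appendices.

### 3.1 General framework

**Notations.** An $m$-layer network, with $m\ge2$, has pre-activations
$$y^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad y^{(k+1)}(x)=W^{(k+1)}\sigma(y^{(k)}(x))+b^{(k+1)},$$
where $x\in\mathbb R^{n_0}$. Its output $f=y^{(m)}$ is a scalar, such as the margin between the predicted class and a target class. Let $P$ be the number of parameters. Unmarked norms are Euclidean or spectral, and gradients are row vectors.

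**Input perturbation and sensitivity.** Let $K$ be the $\ell_p$ ball of radius $\epsilon$ around $x_0$. Let $\rho$ be the larger of $1$ and the Euclidean diameter of $K$. This diameter is $2\epsilon$ for $p\le2$ and $2\epsilon\sqrt{n_0}$ for $p=\infty$.

For $a\in K$, put $D^{(k)}=\operatorname{diag}\sigma'(y^{(k)}(a))$. The Jacobian from the output of layer $l$ to the pre-activations of layer $k$ is
$$\Lambda^{(k,l)}(a)=W^{(k)}D^{(k-1)}W^{(k-1)}\cdots D^{(l+1)}W^{(l+1)},\qquad 0\le l<k\le m.$$
These are CROWN's backward coefficients with tangent slopes. The *sensitivity* of the network on $K$ is
$$L_*=\max_{a\in K}\ \max_{l<k}\ \|\Lambda^{(k,l)}(a)\|.$$
It is at least the norm of each weight matrix, but it can be exponentially smaller than their product.

**Definition 3.1 (Smooth activation functions).** Let $\kappa\ge1$. An activation is *smooth of order 2* if $|\sigma'|\le\kappa$ and $\sigma'$ is $\kappa$-Lipschitz. It is *smooth of order 3* if, in addition, $\sigma''$ is $\kappa$-Lipschitz.

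Throughout, $0<\Delta\le1$ and $L\ge\max\{1,\|W^{(1)}\|,\dots,\|W^{(m)}\|\}$. We write
$$G=\kappa mL,\qquad \chi=m^2\log(G\rho/\Delta).$$

**Theorem 3.2 (Piecewise linear output bounds).** *Let $\sigma$ be smooth of order 2, and let $L\ge L_*$. There are at most*
$$\exp\big(O(\chi\,G^8\rho^4\Delta^{-2})\big)\tag{1}$$
*points $a\in K$, called anchors, with convex cells $C(a)$ that cover $K$, such that*
$$|f(x)-f(a)-\nabla f(a)(x-a)|\le\Delta/4\qquad\text{for all }x\in C(a).$$
*The same holds when $K$ is any compact convex set containing $x_0$.*

Neither the widths nor $n_0$ appear in (1), except through $\rho$. The cells therefore cannot be small, since covering a Euclidean ball by sets of half its diameter takes exponentially many sets. The proof has three steps.

1. The error of a tangent line is quadratic. A Euclidean bound on the movement of the neurons thus bounds the *sum* of their errors. This lets us discard all but a bounded number of neurons at each anchor.
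2. Suppose each remaining neuron moves by at most $\delta$ to first order. Then the vector of their errors has norm $O(\delta)$, even if the input moves across the whole ball.
3. If some remaining neuron moves by more than $\delta$, a step along its gradient gives an anchor closer to the input. This can happen only $O(\delta^{-2})$ times.

**Global bounds.** A *$\Delta$-certificate* is a number $\gamma$ and a point $\hat x\in K$ such that
$$\gamma\le\min_{x\in K}f(x)\le f(\hat x)\le\gamma+\Delta .$$
Solving one convex program per cell produces one.

**Corollary 3.3 (Near-exact global bounds).** *Let $\sigma$ be smooth of order 2 and $p\in\{1,2,\infty\}$. Given $L$, a deterministic algorithm either returns a $\Delta$-certificate or correctly reports that $L<L_*$. Its running time is (1) times $P$ for $p=2$, and (1) times $\operatorname{poly}(P)$ otherwise.*

The algorithm is sound whether or not $L\ge L_*$, so the sensitivity need not be known. One can start from the weight norms, computed once per network, and double $L$ after each report. This ends with $L\le2\max\{1,L_*\}$.

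**Certified lower bound of minimum distortion.** Let $\epsilon_*(t)$ be the least radius at which the margin falls to $t$ or below. The minimum adversarial distortion is $\epsilon_*(0)$. Bisect on $[0,\bar\epsilon]$, accepting a radius when $\gamma>0$. An accepted radius is certified, and a rejected ball contains a point of margin at most $\Delta$. After $j$ steps, the lower endpoint $\tilde\epsilon$ satisfies
$$\min\{\bar\epsilon,\epsilon_*(\Delta)\}-2^{-j}\bar\epsilon\ \le\ \tilde\epsilon\ \le\ \epsilon_*(0).$$
For untargeted attacks, take the minimum over target classes.

The anchors also determine the local Lipschitz constant.

**Corollary 3.4 (Local Lipschitz constant).** *Under the hypotheses of Theorem 3.2, the maximum of $\|\nabla f\|$ on $K$ exceeds its maximum over the anchors by at most $G^2\Delta$.*

**Time complexity.** We count arithmetic operations and evaluations of $\sigma$ and its derivatives, and treat eigendecomposition as a cubic-time operation. For width $n$, CROWN takes $O(m^2n^3)$ operations [1]. On an $\ell_2$ ball, ANCHOR makes a number of passes through the network that does not depend on $n$, each costing $O(mn^2)$.

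### 3.2 Case studies: ReLU, ELU, tanh, sigmoid and arctan

**Tanh, sigmoid and arctan.** These activations and softplus are smooth of order 3 with $\kappa=2$. They also satisfy $|\sigma'|\le1$. If every weight matrix has norm at most one, then $L_*\le1$ at every depth.

CROWN is not accurate even on such networks. Take two copies of the neuron $\sigma(x_i/2)$ for each $i\le n$, with output weights $\pm1/\sqrt{2n}$, so that $f\equiv0$. On the unit ball, each pre-activation ranges over $[-1/2,1/2]$. Since $\sigma$ is not affine there, any valid upper and lower lines differ at $0$ by at least some $c_\sigma>0$. CROWN's lower bound is therefore at most $-c_\sigma\sqrt{n/2}$, however the lines are chosen.

**ELU and splines.** ELU with parameter $1$ and softsign are smooth of order 2, but their second derivatives jump at $0$. Natural cubic splines, which have linear tails, are smooth of order 3. Their third derivatives jump at knots.

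**ReLU.** At a kink, the error of a tangent line is proportional to the movement. Many small movements can then add up to a constant error, and steps 1 and 2 both fail. Section 4 shows that no other method avoids this unless P = NP.

### 3.3 Extension to quadratic bounds

The quadratic bounds in [1] are applied to the last hidden layer and chosen to make the resulting problem convex. We use quadratic terms from all layers and allow their sum to be indefinite. On our cells, its semidefinite relaxation is accurate.

**Theorem 3.5 (Quadratic bounds).** *Let $\sigma$ be smooth of order 3 and $p=2$. Given $L$, a deterministic algorithm either returns a $\Delta$-certificate or correctly reports that $L<L_*$, in time*
$$\exp\big(O(\chi^2G^{11}\rho^6\Delta^{-1})\big)\cdot P .$$

## 4 Lower bounds

We say that $\sigma$ has a *break of order $s$* at a rational point $b$ if three conditions hold near $b$:

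- $\sigma$ is $C^{s-1}$;
- $\sigma$ is $C^{s+1}$ on each closed side of $b$;
- the two one-sided $s$-th derivatives at $b$ differ.

**Theorem 4.1 (Hardness).** *Consider two-layer networks with rational parameters and $\|W^{(1)}\|,\|W^{(2)}\|\le1$. Let $K$ be the unit $\ell_2$ ball or the $\ell_\infty$ ball of radius $n_0^{-1/2}$, so that $\rho=2$.*

*(a) If $\sigma$ has a break of order 1, then for some fixed $\Delta>0$ it is NP-hard to compute $\min_Kf$ within $\Delta$, for either ball.*

*(b) Under ETH, no algorithm computes $\min_Kf$ within $\Delta$ in time $2^{O(\Delta^{-\zeta})}$ times a polynomial in the input length, in any of these cases:*

1. *$\sigma$ has a break of order $s\in\{2,3\}$, $K$ is either ball, and $\zeta<2/(s-1)$.*
2. *$\sigma$ is $C^3$ with $\sigma''\ne0$ on some interval, $p=\infty$, and $\zeta<2$.*
3. *$\sigma$ is $C^6$ with $\sigma''\ne0$ and $\sigma^{(4)}\ne0$ on some interval, $p=2$, and $\zeta<2/3$.*

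Table 2 combines the upper and lower bounds. The upper bounds count arithmetic operations, whereas the lower bounds concern Turing machines. Appendix B comments on precision.

**Table 2.** The best exponent $\zeta$ in $2^{\Delta^{-\zeta+o(1)}}\operatorname{poly}(P)$, for fixed $m,L,\rho$ and under ETH.

| Activation | $\ell_2$ | $\ell_\infty$ |
|---|---|---|
| ReLU, leaky ReLU | NP-hard at fixed $\Delta$ | NP-hard at fixed $\Delta$ |
| ELU, softsign | $2$ | $2$ |
| Non-affine natural cubic splines, rational knots | $1$ | $2$ |
| tanh, sigmoid, arctan, softplus | between $2/3$ and $1$ | $2$ |

Some dependence on the radius is also necessary. In case 2, if $\Delta$ is a small constant and the radius varies, ETH rules out time $2^{O(\rho^{\zeta})}$ times a polynomial for every $\zeta<4$. This matches the factor $\rho^4$ in (1).

## 5 Conclusion

For smooth activations, the exponential cost of certifying to a tolerance is governed by depth, sensitivity and Euclidean radius. Width and input dimension contribute only a polynomial factor, which is linear for $\ell_2$ balls. A kink destroys this property unless P = NP, and on $\ell_2$ balls a jump in the second derivative raises the exponent under ETH. This gives a complexity-theoretic answer to the design question in [1]. We have not determined the exact exponent for analytic activations on $\ell_2$ balls.

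## References

[1] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS 2018.

[2] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.

[3] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

[4] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.

[5] O. Isac, Y. Zohar, C. Barrett, G. Katz. DNN verification, reachability, and the exponential function problem. CONCUR 2023.

[6] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.

[7] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

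[8] S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML 2020.

[9] Z. Shi, Q. Jin, Z. Kolter, S. Jana, C.-J. Hsieh, H. Zhang. Neural network verification with branch-and-bound for general nonlinearities. TACAS 2025.

[10] T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621.

[11] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020.

[12] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS 2022.

[13] C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS 2019.

[14] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[15] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC 2015.

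[16] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. 86, 1999.

[17] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. FOCS 2015.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[19] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms 7, 1986.

[20] I. Dinur. The PCP theorem by gap amplification. J. ACM 54, 2007.

[21] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS 43, 1991.

[22] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS 63, 2001.

## A Proof of Theorem 3.2

We use $L\ge L_*$ only where we say so. Put
$$M=mL,\quad R=G^m\rho,\quad \omega=\frac{\Delta}{16G^2\rho},\quad \tau=\frac{\omega}{\kappa R^2},\quad \beta_0=\frac1{8G^3\rho},$$
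$$N=(1+M^2/\tau^2)^m,\qquad q=\lceil\log_2N\rceil .$$
Then $G=\kappa M\ge M\ge2$ and $q=O(\chi)$.

**Back-substitution.** Fix $a,x\in K$. Let $h=x-a$ and $d^{(k)}=y^{(k)}(x)-y^{(k)}(a)$. For hidden layers, define the tangent error
$$r^{(k)}=\sigma(y^{(k)}(x))-\sigma(y^{(k)}(a))-D^{(k)}d^{(k)},$$
and put $r^{(m)}=0$. Unrolling $d^{(k+1)}=W^{(k+1)}(D^{(k)}d^{(k)}+r^{(k)})$ gives
$$d^{(k)}=\Lambda^{(k,0)}h+\sum_{1\le l<k}\Lambda^{(k,l)}r^{(l)}.$$
Stacking the layers, we write this as
$$d=Jh+Ar.\tag{2}$$

The matrices $J$ and $A$ depend only on $a$. The entry $A_{ij}$ vanishes unless neuron $j$ lies in an earlier layer than neuron $i$. The output row of $J$ is $\nabla f(a)$, and we call the output row of $A$ $\lambda$. If $L\ge L_*$, then $\|J\|\le\sqrt m\,L\le M$. Also $\|A\|\le M$ in that case, since $A$ is a sum of $m-1$ block diagonals of norm at most $L$.

The weight norms alone give $\|d\|\le m(\kappa L)^m\rho\le R$. Since $|r_j|\le\kappa d_j^2/2$,
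$$\|r\|_1\le\kappa R^2.\tag{3}$$
The crude bound $R$ enters the final exponent only through its logarithm.

**Selecting neurons.** We construct a set $S=S(a)$, and write $J_S,A_S$ for the rows indexed by $S$. Start with the output neuron. For $l=m-1,\dots,1$, add all neurons $j$ of layer $l$ whose column in the current $A_S$ has norm greater than $\tau$.

Initially and after each layer, test that
$$\|J_S\|\le M\quad\text{and}\quad\|A_S\|\le M.\tag{4}$$
A failed test proves that $L<L_*$, and we stop. From now on, assume that all tests pass.

**Lemma A.1.** *We have $|S|\le N$. For every $x\in K$,*
$$d_S=J_Sh+A_{SS}\,r_S+w\quad\text{with}\quad\|w\|\le\omega .$$

*Proof.* A layer adds at most $\|A_S\|_F^2/\tau^2\le|S|M^2/\tau^2$ neurons, which gives the size bound.

Let $j\notin S$ lie in layer $l$. The rows added from layers $l,l-1,\dots,1$ are zero in column $j$. So this column of the final $A_S$ still has norm at most $\tau$. By (3), the vector $w=\sum_{j\notin S}A_{S,j}r_j$ has norm at most $\tau\|r\|_1\le\omega$. ∎

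**Bounding the error.** Define
$$v=J_Sh,\qquad\beta=\|v\|_\infty,\qquad e=d_S-v,\qquad E=2G^2\rho\beta+2\omega .$$
By (4), $\|v\|\le M\rho$. The output coordinate of $e$ is $f(x)-f(a)-\nabla f(a)h$.

**Lemma A.2.** *If $\beta\le\beta_0$, then $\|e\|\le E\le1/(2G)$.*

*Proof.* Each of the two terms of $E$ is at most $1/(4G)$. For $j\in S$ we have $|r_j|\le\kappa(v_j^2+e_j^2)$. Let the subscripts $<k$ and $\le k$ denote restriction to the selected neurons in those layers. Then
$$\|r_{<k}\|\le\kappa\big(\beta\|v\|+\|e_{<k}\|^2\big).$$
Lemma A.1, (4) and the triangular form of $A$ give
$$\|e_{\le k}\|\le M\|r_{<k}\|+\omega\le E/2+G\|e_{<k}\|^2 .$$
Since $GE^2\le E/2$, induction on $k$ gives $\|e_{\le k}\|\le E$. ∎

**Covering the ball.** For $0<\delta\le\beta_0$, define
$$C(a)=\{x\in K:\ \|J_{S(a)}(x-a)\|_\infty\le\delta\},$$
with $J$ evaluated at $a$. Build a tree of anchors with root $x_0$. The children of $a$ are the Euclidean projections onto $K$ of the points
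$$a\pm\frac{\delta}{G^2}J_i^\top,\qquad i\in S(a).$$
Keep the nodes of depth less than $T=\lceil G^2\rho^2/\delta^2\rceil$. There are at most $(2N)^T$ of them.

**Lemma A.3.** *The cells of these anchors cover $K$.*

*Proof.* Let $x\in K\setminus C(a)$. Then some $g=\pm J_i^\top$ with $i\in S(a)$ satisfies $g^\top(x-a)>\delta$. As $\|g\|\le G$,
$$\Big\|x-a-\frac{\delta}{G^2}g\Big\|^2<\|x-a\|^2-\frac{\delta^2}{G^2}.$$
Projection onto $K$ does not increase the distance to $x$. So some child is closer to $x$, by more than $\delta^2/G^2$ in squared distance.

If $x$ lay in no cell, we could take $T$ such steps from the root. The squared distance would fall below $\rho^2-T\delta^2/G^2\le0$, which is impossible. ∎

Now take $\delta=\Delta\beta_0$. On each cell, Lemma A.2 bounds the error of the tangent plane by
$$\frac{\Delta}{4G}+2\omega\le\frac\Delta4 .$$
Here $T=\lceil64G^8\rho^4/\Delta^2\rceil$, so $(2N)^T$ is bounded by (1). If $L\ge L_*$, no test fails. We used only that $K$ is compact and convex, so Theorem 3.2 follows. ∎

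## B Proofs of Corollaries 3.3 and 3.4

**Global bounds.** Build the tree with $\delta=\Delta\beta_0$, and report $L<L_*$ if a test fails. Otherwise Lemmas A.1–A.3 apply, whatever the value of $L_*$.

For each anchor, minimize its tangent plane over $C(a)$ to accuracy $\Delta/4$. This gives a lower bound $\mu_a$ and a point $x_a\in C(a)$ at which the plane is at most $\mu_a+\Delta/4$. Choose the anchor with the least $\mu_a$, and return
$$\gamma=\mu_a-\Delta/4,\qquad\hat x=x_a .$$
The cells cover $K$, so $f\ge\gamma$ on $K$. Also $f(\hat x)\le\mu_a+\Delta/2\le\gamma+\Delta$.

**Running time.** One backward pass gives a row of $J$ and $A$ in $O(P)$ operations. The tests (4) use Gram matrices of order at most $N$. Each anchor therefore costs $\operatorname{poly}(N)\,P$ operations, plus one convex program.

The cell contains the scaled copy $a+\frac{\delta}{G\rho}(K-a)$ of $K$. The ellipsoid method [18] thus solves the program in time polynomial in its number of variables, $N$ and $\log(G\rho/\Delta)$.

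For $p=2$, project $x-x_0$ onto the row space of $J_S$. This preserves membership in the cell and the value of the objective, because $\nabla f(a)$ is a row of $J_S$. The program then has at most $N$ variables, and the total time is linear in $P$. ∎

**Local Lipschitz constant.** Differentiating the output row of (2) in $x$ gives
$$\nabla f(x)-\nabla f(a)=\sum_j\lambda_j\big(\sigma'(y_j(x))-\sigma'(y_j(a))\big)\nabla y_j(x).$$
Since $L\ge L_*$, the matrix with rows $\nabla y_j(x)$ has norm at most $M$. The right side therefore has norm at most $G(\sum_j\lambda_j^2d_j^2)^{1/2}$.

Let $x\in C(a)$. For $j\in S$ we have $|d_j|\le\delta+E\le\Delta/2$, and for $j\notin S$ we have $|\lambda_j|\le\tau$. Hence
$$\|\nabla f(x)-\nabla f(a)\|\le G(M\Delta/2+\tau R)\le G^2\Delta .$$
Lemma A.3 completes the proof. ∎

**Remark on precision.** The construction tolerates rounding. Moving each new anchor within $K$ by at most $\delta^2/(4G^2\rho)$ at most doubles $T$. The comparisons with $\tau$ and $M$ may be off by a factor of two, which changes only constants. We do not give a full bit-level analysis.

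## C Proof of Theorem 3.5

Keep the notation of Appendix A. Let $H=64G^9\rho^4$ and
$$Q_a(h)=f(a)+\nabla f(a)h+\frac12\sum_{j\in S}\lambda_j\,\sigma''(y_j(a))\,(J_jh)^2 .$$
The output neuron has $\lambda_j=0$, so only hidden neurons contribute to the sum.

**Lemma C.1.** *Let $x\in K$. If $\beta\le\beta_0$ or $L\ge L_*$, then*
$$|f(x)-Q_a(h)|\le H\beta^2+\Delta/8 .$$

*Proof.* First let $\beta\le\beta_0$. For hidden $j\in S$, put $u_j=r_j-\frac12\sigma''(y_j(a))v_j^2$. Taylor's theorem gives
$$|u_j|\le\frac\kappa6|d_j|^3+\frac\kappa2|e_j|\,|d_j+v_j| .$$
We have $\beta\le E/8$, and $\|e\|\le E$ by Lemma A.2. Thus $|d_j|\le9E/8$, $|d_j+v_j|\le5E/4$ and $\|d_S\|\le2M\rho$. Since $M\rho\ge2$,
$$\|u\|\le\kappa E^2\Big(\frac{27}{64}M\rho+\frac58\Big)\le\kappa M\rho E^2 .$$
By the output row of Lemma A.1 and $\|\lambda\|\le M$,
$$|f(x)-Q_a(h)|\le G^2\rho E^2+\omega\le8G^6\rho^3\beta^2+8G^2\rho\,\omega^2+\omega\le H\beta^2+\Delta/8 .$$

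Now let $\beta>\beta_0$ and $L\ge L_*$. Both $|f(x)-f(a)|$ and $|\nabla f(a)h|$ are at most $L\rho$. The quadratic term is at most $\kappa M^3\rho^2/2$ in absolute value. The sum of these three bounds is at most $G^3\rho^2=H\beta_0^2<H\beta^2$. ∎

Build the tree of anchors with $\delta^2=\Delta/(10qH)$, which gives $\delta\le\beta_0$. Report $L<L_*$ if a test fails.

**Lower bound.** Fix an anchor $a$. Let $V$ be spanned by $a-x_0$ and the rows of $J_S$, so that $\dim V\le N+1$. Projecting $h$ onto $V$ preserves $Q_a(h)$ and keeps $a+h$ in the cell.

On pairs $z=(t,h)\in\mathbb R\times V$, define the quadratic forms
$$\hat Q(z)=t^2Q_a(h/t),\qquad \hat B(z)=\|t(a-x_0)+h\|^2-\epsilon^2t^2,\qquad\hat V_i(z)=(J_ih)^2,$$
where the first extends polynomially to $t=0$. Identify each form with its symmetric matrix. Consider the semidefinite program
$$\min\ \langle\hat Q,X\rangle\quad\text{subject to}\quad X\succeq0,\ \ X_{tt}=1,\ \ \langle\hat B,X\rangle\le0,\ \ \langle\hat V_i,X\rangle\le\delta^2\ \ (i\in S).$$

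The feasible set is bounded. The moments of the uniform distribution on a small ball of $a+V$ inside the cell give a strictly feasible point. We can therefore compute, in time $\operatorname{poly}(N)$, a lower bound $\mu_a$ and a feasible $X$ of value at most $\mu_a+\Delta/4$ [18].

Every $h\in V$ with $a+h\in C(a)$ gives the feasible matrix $(1,h)(1,h)^\top$. By Lemmas A.3 and C.1,
$$\gamma=\min_a\mu_a-H\delta^2-\Delta/8$$
is a lower bound for $f$ on $K$. This does not require $L\ge L_*$.

**Upper bound.** Take the anchor with the least $\mu_a$, and its matrix $X$. Write $X=UU^\top$ with $U$ square. After multiplying $U$ on the right by an orthogonal matrix, we may assume that $U^\top\hat BU$ is diagonal.

For a sign vector $\xi$, put $z=(t,h)=U\xi$. Then $\hat B(z)=\langle\hat B,X\rangle\le0$ for every $\xi$. If $t=0$, this forces $z=0$. Otherwise it shows that $x_\xi=a+h/t$ lies in $K$.

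Draw $\xi$ from a $2q$-wise independent family of uniform signs. Such a family of size $2^{O(q^2)}$ can be listed explicitly [19]. Then
$$\mathbb E\,t^2=1,\qquad\mathbb E\,\hat Q(z)=\langle\hat Q,X\rangle .$$
Each $J_ih$ is a linear form in $\xi$ with variance at most $\delta^2$. Khintchine's inequality gives $\mathbb E(J_ih)^{2q}\le(2q\delta^2)^q$. Hence
$$\mathbb E\|J_Sh\|_\infty^2\le\big(N(2q\delta^2)^q\big)^{1/q}\le4q\delta^2 .$$

Suppose $L\ge L_*$. Apply Lemma C.1 at $x_\xi$, multiply by $t^2$ and average, counting terms with $t=0$ as zero. We obtain
$$\mathbb E\big[t^2f(x_\xi)\big]\le\mu_a+\frac\Delta4+4qH\delta^2+\frac\Delta8\le\gamma+\frac\Delta2+5qH\delta^2=\gamma+\Delta .$$
Since $\mathbb E\,t^2=1$, some $x_\xi$ satisfies $f(x_\xi)\le\gamma+\Delta$.

The algorithm evaluates $f$ at every $x_\xi$. It returns such a point if one exists, and otherwise reports $L<L_*$. Here $T=O(qG^{11}\rho^6/\Delta)$, and the running time is $(2N)^T2^{O(q^2)}P$, as claimed. ∎

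## D Proof of Theorem 4.1

We use the following consequence of the quasi-linear PCP theorem [20] and the linear-size reductions of [21].

**Gap Max-Cut.** *There are constants $D,\theta>0$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $k$ clauses to an integer $c$ and a multigraph on $n\le k\operatorname{polylog}k$ vertices, with edge set $\mathcal E$ and maximum degree at most $D$. The maximum cut size $\mathrm{OPT}$ is at least $c$ if the formula is satisfiable, and at most $c-\theta n$ otherwise.*

By the sparsification lemma [22], ETH rules out distinguishing the two cases in time $2^{O(n^{\zeta'})}$ for any $\zeta'<1$. Adding isolated vertices and decreasing $\theta$, we may assume that $n$ is a fourth power.

**Common scaling.** Let $x\in\mathbb R^n$, $u=\sqrt n\,x$ and $\eta=c_0/\sqrt n$, where $c_0>0$ is a small rational constant. In the variable $u$, the two balls are $\|u\|\le\sqrt n$ and $[-1,1]^n$.

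Each construction has $O(n)$ neurons of the form $\sigma(b+\eta\,t(u))$. Here $t$ is affine, has bounded rational coefficients, and involves at most two variables. Each variable occurs in $O(1)$ neurons, so $\|W^{(1)}\|\le1$ for small $c_0$.

We form a combination of these neurons with bounded rational coefficients, and multiply it by $c_1/\sqrt n$. For a small constant $c_1$, this gives $\|W^{(2)}\|\le1$.

In each case the combination is a constant multiple of $\eta^s$ times a function whose optimum on the ball is $O(n)$ and has a gap $\Omega(n)$ between the two cases. A tolerance
$$\Delta=\Theta(\sqrt n\,\eta^s)=\Theta(n^{(1-s)/2})\tag{5}$$
therefore decides Gap Max-Cut. Real constants that depend on $\sigma$ are needed only to a fixed relative accuracy. For $s=1$, (5) is constant. For $s>1$, it gives $n=\Theta(\Delta^{-2/(s-1)})$.

**Breaks: part (a) and case 1.** Let $\alpha\ne0$ be the jump of $\sigma^{(s)}$ at $b$, where $s\le3$. Near $b$, write
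$$\sigma(y)=\sigma_0(y)+\frac{\alpha}{s!}(y-b)_+^s,$$
so that $\sigma_0$ has a Lipschitz $s$-th derivative. The $(s+1)$-th difference of $\sigma_0$ with step $\eta$ is $O(\eta^{s+1})$. Hence
$$\sum_{i=0}^{s+1}(-1)^i\binom{s+1}{i}\sigma\Big(b+\eta\big(t+\tfrac{s+1}2-i\big)\Big)=\eta^s\big(\alpha\psi(t)+O(\eta)\big),\tag{6}$$
where $\psi$ is the centered cardinal B-spline of degree $s$. It is nonnegative, vanishes for $|t|\ge2$, and has its positive maximum at $0$. For small $c_0$, (6) holds uniformly for $|t|\le24\sqrt n$.

Summing copies of (6) gives $\alpha\eta^s(F(u)+O(\sqrt n))$ on either ball, where
$$F(u)=D\sum_i\big[\psi(8u_i)+\psi(8u_i-8)\big]+\sum_{ij\in\mathcal E}\psi\big(8(u_i+u_j-1)\big).$$

Call a vertex *decided* if $u_i$ is within $1/4$ of $0$ or $1$. A decided vertex contributes at most $D\psi(0)$ to the first sum. An undecided vertex contributes nothing there, and its edges contribute at most $D\psi(0)$. An edge between decided vertices contributes only if its ends round to different values. Therefore
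$$F(u)\le\psi(0)(Dn+\mathrm{OPT}).$$
Equality holds at the indicator vector of a maximum cut, which lies in both balls. Choose the sign of the output so that minimizing $f$ maximizes $F$. Then (5) proves (a) and case 1.

**Case 2.** Choose a rational $b$ inside the interval, and put
$$g(z)=\sigma(b+z)+\sigma(b-z)-2\sigma(b).$$
For $|t|\le2$ we have $g(\eta t)=\eta^2(\sigma''(b)t^2+O(\eta))$. Sum this over $t=u_i-u_j$ for $ij\in\mathcal E$. By convexity, the maximum of $\sum_{\mathcal E}(u_i-u_j)^2$ on $[-1,1]^n$ is $4\,\mathrm{OPT}$. With the appropriate output sign, (5) applies with $s=2$.

For the statement about the radius, use the same network on the $\ell_\infty$ ball of radius $n^{-1/4}$. Now $u=n^{1/4}x$ and $\eta=c_0n^{-1/4}$. The gap is $\Theta(\sqrt n\,\eta^2)=\Theta(1)$, and $\rho^4=16n$.

**Case 3.** With $g$ as above,
$$g(z)=\sigma''(b)z^2\big(1+O(z^2)\big),\qquad g(2z)-4g(z)=\sigma^{(4)}(b)z^4\big(1+O(z^2)\big).$$
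On the ball, $|\eta u_i|\le c_0$. For a large constant $\Gamma$, let
$$F(u)=\Gamma\sum_i(u_i^4-2u_i^2)-\sum_{ij\in\mathcal E}(u_i-u_j)^2 .$$
Use the second expansion for the quartic terms. Use the first, with an extra coefficient $\eta^2$, for the quadratic terms. Given any $0<\nu\le1$, a small enough $c_0$ and accurate enough rational coefficients yield a combination $\eta^4\tilde F(u)$ with
$$|\tilde F(u)-F(u)|\le\nu\Big(n+\sum_iu_i^4\Big).$$

At the sign vector of a maximum cut, $\tilde F\le-\Gamma n-4\,\mathrm{OPT}+2\nu n$.

For the reverse bound, let $Z^2=\sum_i(u_i^2-1)^2$ with $Z\ge0$. Then $u$ is within distance $Z$ of a sign vector, and $\sum_iu_i^4\le2Z^2+2n$. The graph Laplacian has norm at most $2D$, so
$$\sum_{\mathcal E}(u_i-u_j)^2\le4\,\mathrm{OPT}+4D\sqrt n\,Z+2DZ^2 .$$
It follows that
$$\tilde F(u)+\Gamma n+4\,\mathrm{OPT}\ \ge\ (\Gamma-2D-2)Z^2-4D\sqrt n\,Z-3\nu n\ \ge\ -\Big(\frac{4D^2}{\Gamma-2D-2}+3\nu\Big)n .$$

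Choose $\Gamma$ large and then $\nu$ small. The minimum of $\tilde F$ on the ball is then within $\theta n$ of $-\Gamma n-4\,\mathrm{OPT}$, which leaves a gap of at least $2\theta n$. Thus (5) applies with $s=4$ and gives $n=\Theta(\Delta^{-2/3})$. ∎
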